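# A SHORT CONVERGENCE PROOF FOR FILTER PATTERN SEARCH WITH MIXED VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theory of the Abramson–Audet–Dennis filter pattern search algorithm rests on the theorem that the mesh size parameter has limit inferior zero. We prove this theorem in one paragraph, with no preliminary lemmas and no upper bound on the mesh size parameter. We assume that the iterates are bounded and that each is reached by bounded steps on rescalings of a single lattice. The original proof uses the latter condition tacitly, and examples show that the theorem fails without it. The hierarchy of optimality conditions then follows from one observation about filters. The derivative conditions for the constraint violation hold under the original smoothness and polling hypotheses. The other conditions need restrictions on the feasibility of the points being compared, and we show by example that these cannot be omitted.

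**Key words:** *pattern search, filter methods, mixed variable programming, integer lattices, nonsmooth optimization*

**Mathematics Subject Classification:** *65K05, 90C30, 90C56*

## 1 Introduction

We give a short convergence analysis of the filter mixed variable pattern search (Filter-MVPS) algorithm of Abramson, Audet and Dennis [2]. The algorithm addresses the problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad C(x)\le 0,\qquad X=\bigcup_{i=1}^{i_{\max}}X_i\times\{i\}.$$

A point $x=(x^c,x^d)$ has a continuous part $x^c\in\mathbb R^n$ and a category $x^d\in\{1,\dots,i_{\max}\}$. Each $X_i$ is a polyhedron. The objective $f$ and the finitely many components of $C$ take values in $\mathbb R\cup\{\infty\}$. Constraint violation is measured by $h=\sum_j\max(C_j,0)^2$, and a point of $X$ is *feasible* if $h$ vanishes there.

Torczon [15] showed that pattern search drives a subsequence of its mesh size parameters $\Delta_k$ to zero, because otherwise the iterates would be confined to a lattice. Lewis and Torczon [14] treated linear constraints. Audet and Dennis introduced categorical variables [4], an analysis by the Clarke calculus [5], and a version [6] of the filter of Fletcher and Leyffer [12]. These ingredients are combined in [2]. Later mixed variable methods appear in [1, 9].

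The proofs known to us of $\liminf\Delta_k=0$, including those in [2, 5, 10, 13, 15], follow a common plan. A lower bound on the length of a mesh step is used to bound the whole sequence $\{\Delta_k\}$ from above. The iterates are then expanded in powers of the numerator and denominator of the mesh update factor. In [2], the upper bound also requires a cap on coarsening and a count of consecutive changes of category. Audet, Denorme, Diouane, Le Digabel and Tribes [7, 8] have a short counting argument for methods that enforce separation between accepted points. That argument does not supply the separation for a mesh-based method.

Our proof keeps Torczon's lattice idea and removes the upper bound and the expansion. Large values of $\Delta_k$ need not be excluded, because a bounded step on a very coarse mesh is zero. The remaining values are finite in number, and one common denominator serves for all of them. For the optimality conditions, we use the difference quotient argument of [5, 6] and treat poll centers and extended poll endpoints together.

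Some statements of [2] are false as printed, so we prove them in corrected form. The mesh size theorem [2, Theorem 5.3] needs Assumption A3 below, which its original proof takes for granted. Proposition 5.8 and Theorems 5.9, 5.15 and 5.16 of [2] need feasibility restrictions, which we also impose on the variants of the last result. Counterexamples are given in Section 3.6. No result of [2] is used in our proofs.

Section 2 recalls the algorithm, and Section 3 contains the analysis.

**Notation.** For $s\in\mathbb R^n$, we write $x+s$ for $(x^c+s,x^d)$. A convergent sequence has an eventually constant category. Continuity and derivatives refer to the continuous variables, and norms are Euclidean. The tangent cone of the polyhedron $X_{x^d}$ at $x^c$ is denoted by $T(x)$.

## 2 The Filter-MVPS Algorithm

### 2.1 The Mesh and Poll Set

Category $i$ has a positive spanning set of directions, given by the columns of $D^i=G_iZ_i$. Here $G_i$ is a nonsingular $n\times n$ matrix and $Z_i$ is an integer matrix. Let $D$ be the finite union of these sets.

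The algorithm starts from a finite set $S_0\subset X$. A *mesh point* at iteration $k$ may have any category. Its continuous part is $x^c+s$, where $x$ is a previously evaluated point and the *step* $s$ is $\Delta_kD^iz$ for some $i$ and some nonnegative integer vector $z$. In particular, $s\in\Delta_kG_i\mathbb Z^n$.

To *poll* around $v$ is to evaluate those points $v+\Delta_kd$, $d\in D_k(v)$, that lie in $X$. The set $D_k(v)$ is a positive spanning subset of the directions for the category of $v$. Each $x\in X$ also has a finite set of discrete neighbors $\mathcal N(x)\subset X$. The neighbors of the current poll center must be mesh points.

### 2.2 Filters

A *filter* stores finitely many infeasible points with $h<h_{\max}$, where $h_{\max}>0$ is fixed. It also stores the best feasible point found so far and its value $f^F$, with $f^F=\infty$ if there is none. A point $y\in X$ is *filtered* if one of the following holds:

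1. A stored infeasible point $x$ has $f(x)\le f(y)$ and $h(x)\le h(y)$.
2. $h(y)\ge h_{\max}$.
3. $y$ is feasible and $f(y)\ge f^F$.

An unfiltered point is *accepted*. If feasible, it replaces the best feasible point. If infeasible, it is stored, and the infeasible points that it filters by rule 1 are removed. The set of filtered points therefore only grows, and it contains every point accepted so far.

The *incumbents* of a filter are its best feasible point and its stored infeasible point of least $h$. For the main filter at iteration $k$, they are denoted by $p_k^F$ and $p_k^I$. At least one of them exists initially.

### 2.3 Description of the Algorithm

Iteration $k$ selects a poll center $p_k\in\{p_k^F,p_k^I\}$ and performs the following steps. It may stop as soon as it finds a point that the main filter does not filter.

- **SEARCH.** Evaluate finitely many mesh points.
- **POLL.** Poll around $p_k$ and evaluate $\mathcal N(p_k)$.
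- **EXTENDED POLL.** For each $y_k\in\mathcal N(p_k)$ that passes a trigger test, start a local filter containing $y_k$, with its own bound $h_{\max}>h(y_k)$. Poll repeatedly around an incumbent of the local filter, updating that filter, until all poll points are filtered by it. The last center is the *endpoint* $z_k$.

The form of the trigger test plays no role here.

The iteration is *successful* if the main filter accepts a point, and one such point is named $x_{k+1}$. The mesh size is updated by $\Delta_{k+1}=\tau^{m_k}\Delta_k$, where $\tau>1$ is a fixed rational number and $m_k$ is an integer. We have $m_k\ge0$ after a success and $m_{\min}\le m_k\le-1$ otherwise. The upper bound on $m_k$ imposed in [2] is not needed.

By the *iterates* we mean the initial points, the points $x_{k+1}$, and the centers of all polls and extended polls.

## 3 Convergence Analysis

The analysis uses three assumptions.

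**A1:** The iterates lie in a compact set.

**A2:** There is an $\epsilon>0$ such that $D_k(v)$ contains generators of $T(x)$ whenever $x\in X$ has the category of $v$ and $\|x^c-v^c\|<\epsilon$.

**A3:** There is an $R>0$ such that the continuous part of each iterate is that of an initial point plus finitely many steps of length at most $R$. These steps lie in the lattices $\Delta_kG_i\mathbb Z^n$, where $k$ may vary from step to step, but $i$ depends only on the iterate.

Assumptions A1 and A2 are the compactness and conformity requirements of [2]. Assumption A3 is implicit in the proof of [2, Theorem 5.3], which writes each iterate as the initial point plus a sum of steps between iterates, all formed with the same $D^i$.

The bound $R$ exists if the trial points are bounded, or if A1 holds and meshes are centered only at iterates. The condition on $i$ holds if the categories share one generating matrix. This can be arranged whenever all $G_1^{-1}G_i$ are rational, by using $G_1/q$ with $q$ a common denominator of their entries. Unrelated matrices $G_i$ are also allowed, provided that each iterate is reached using only one of them.

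Under A1, every extended poll terminates. Its trial points lie in a bounded part of one translated lattice, and each round except the last accepts a new one into the local filter.

### 3.1 Mesh Size Behavior

**Theorem 3.1.** Under A1 and A3, $\liminf_{k\to\infty}\Delta_k=0$.

*Proof.* Suppose that $\Delta_k\ge\delta>0$ for all $k$. A nonzero step $\Delta_kG_iz$ in A3 satisfies $1\le\|z\|\le R\|G_i^{-1}\|/\Delta_k$, so it is taken with

$$\delta\le\Delta_k\le R\max_i\|G_i^{-1}\|.$$

Only finitely many numbers $\Delta_0\tau^r$, $r\in\mathbb Z$, lie in this range. Let $N$ be a common denominator of the corresponding rationals $\tau^r$. By A3, the continuous part of every iterate lies in one of the finitely many translated lattices

$$x^c+\frac{\Delta_0}{N}G_i\mathbb Z^n,\qquad x\in S_0,\quad 1\le i\le i_{\max}.$$

By A1, there are therefore finitely many distinct iterates. An accepted point stays filtered, so different successful iterations produce different iterates. Hence all but finitely many iterations are unsuccessful, and $\Delta_k\to0$, a contradiction. $\square$

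### 3.2 Refining Subsequences

Following [5], we call $\{p_k\}_{k\in K}$ a *refining subsequence* if $K$ is an infinite set of unsuccessful iterations along which $\Delta_k\to0$.

**Corollary 3.2.** Under A1 and A3, there is a convergent refining subsequence.

*Proof.* Take the indices $k$ for which $\Delta_{k+1}$ is smaller than all earlier mesh sizes. These iterations are unsuccessful. By Theorem 3.1 there are infinitely many of them, and along them $\Delta_k\le\tau^{-m_{\min}}\Delta_{k+1}\to0$. Now apply A1. $\square$

From now on, $\{p_k\}_{k\in K}$ is any refining subsequence with a limit $\hat p$. Let $\{v_k\}_{k\in K}$ be either this subsequence or a convergent sequence of extended poll endpoints $z_k$ from the same iterations. Denote its limit by $\hat v\in X$. If extended polls occur at infinitely many $k\in K$, then A1 provides such a sequence of endpoints after thinning $K$.

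In both cases, $v_k$ is an incumbent of a filter that filters all its poll points. This is the main filter for $p_k$ and the local filter for $z_k$. Below, "filtered" refers to this filter.

**Definition 3.3.** A direction $d\in D$ is a *limit direction* if $v_k+\Delta_kd$ lies in $X$ and is filtered for infinitely many $k\in K$. It is a *feasible limit direction* if, for infinitely many of those $k$, both $v_k$ and $v_k+\Delta_kd$ are feasible.

**Lemma 3.4.** Let $v$ be an incumbent of a filter, and let $y\in X$ be filtered by it.

(a) If $y$ is infeasible or $v$ is feasible, then $h(v)\le h(y)$.

(b) If both points are feasible, then $f(v)\le f(y)$.

*Proof.* Part (a) is trivial for feasible $v$. Otherwise $v$ has the least violation among the stored infeasible points, and $y$ is filtered by rule 1 or rule 2. Either rule gives $h(v)\le h(y)$. In (b), only rule 3 can apply, and $f^F=f(v)$. $\square$

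**Lemma 3.5.** Under A2, the limit directions lying in $T(\hat v)$ generate $T(\hat v)$.

*Proof.* For large $k\in K$, the set $D_k(v_k)$ contains generators of $T(\hat v)$. Since $D$ is finite, one set of generators occurs infinitely often. A generator $d$ does not increase any linear constraint active at $\hat v$, and the other constraints have slack near $\hat v$. Thus $v_k+\Delta_kd\in X$ for large $k\in K$, and this point is filtered whenever it is polled. $\square$

### 3.3 Background for Optimality Results

For $g$ Lipschitz near $x$, the Clarke derivative [11] is

$$g^\circ(x;d)=\limsup_{y\to x,\ t\downarrow0}\frac{g(y+td)-g(y)}{t}.$$

As in [2], a function $g$ that is finite on $X$ near $x$ is *strictly differentiable with respect to $X$* at $x$ if there is a vector $\nabla g(x)$ such that

$$\lim_{y\to x,\ y\in X,\ t\downarrow0}\frac{g(y+td)-g(y)}{t}=\nabla g(x)^Td\qquad\text{for all }d\in T(x).\tag{3.1}$$

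Near $x$, the set $X$ coincides with $x+T(x)$, so the points in (3.1) lie in $X$. This notion is weaker than ordinary strict differentiability, and we record two elementary consequences of it.

First, $g$ is continuous at $x$ relative to $X$. Indeed, fix finitely many generators $d_j$ of $T(x)$. By Carathéodory's theorem, a nearby $y\in X$ equals $x+\sum t_jd_j$ with $0\le t_j=O(\|y^c-x^c\|)$. By (3.1), each successive move $t_jd_j$ changes $g$ by $O(t_j)$.

Second, the limit (3.1) holds for any $d\in\mathbb R^n$ along a sequence of pairs $(y,t)$ for which both $y$ and $y+td$ lie in $X$. Any one such pair exhibits $d$ as $d_1-d_2$ with $d_1,d_2\in T(x)$. Then (3.1) applies to both brackets in

$$g(y+td)-g(y)=[g(y+td_1)-g(y)]-[g(y+td+td_2)-g(y+td)].$$

Finally, $s\mapsto\max(s,0)^2$ is nondecreasing and continuously differentiable. Hence $h$ inherits upper and lower semicontinuity and local Lipschitz continuity from $C$. It also inherits (3.1), by the mean value theorem and the continuity just proved.

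### 3.4 Results for the Constraint Violation Function

**Proposition 3.6.**

(a) Suppose that $C$ is lower semicontinuous at a limit point $\bar p$ of $\{p_k^I\}$. Then $\lim_kh(p_k^I)$ exists and is at least $h(\bar p)$, with equality if $C$ is continuous at $\bar p$.

(b) Let $y_k\in\mathcal N(p_k)$ converge to $\hat y$ along $K$. Suppose that, for infinitely many $k\in K$, $y_k$ is infeasible or $p_k$ is feasible. If $C$ is lower semicontinuous at $\hat p$ and upper semicontinuous at $\hat y$, then $h(\hat p)\le h(\hat y)$.

*Proof.* The sequence $h(p_k^I)$ is nonincreasing, so (a) follows by passing to a subsequence that converges to $\bar p$. In (b), Lemma 3.4(a) gives $h(p_k)\le h(y_k)$ for infinitely many $k$. Along these indices,

$$h(\hat p)\le\liminf h(p_k)\le\limsup h(y_k)\le h(\hat y).\qquad\square$$

The next theorem contains Theorems 5.10 and 5.11 and Corollaries 5.12 and 5.13 of [2].

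**Theorem 3.7.**

(a) If $C$ is Lipschitz near $\hat v$, then $h^\circ(\hat v;d)\ge0$ for every limit direction $d$.

(b) If A2 holds and $C$ is strictly differentiable with respect to $X$ at $\hat v$, then $\nabla h(\hat v)^Tw\ge0$ for all $w\in T(\hat v)$. In particular, $\nabla h(\hat v)=0$ if $\hat v$ is interior to $X$.

*Proof.* Let $d$ be a limit direction, and consider the indices $k$ in its definition. Put $w_k=v_k$ if $v_k+\Delta_kd$ is infeasible, and $w_k=v_k+\Delta_kd$ otherwise. Then $w_k\in X$, $w_k\to\hat v$, and

$$h(w_k+\Delta_kd)\ge h(w_k).$$

This holds by Lemma 3.4(a) in the first case, and because $h(w_k)=0$ in the second. Dividing the difference by $\Delta_k$ and passing to the limit proves (a). Under the hypotheses of (b), it gives $\nabla h(\hat v)^Td\ge0$ for each limit direction in $T(\hat v)$. These directions generate $T(\hat v)$ by Lemma 3.5. $\square$

### 3.5 Results for the Objective Function

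**Proposition 3.8.**

(a) Suppose that $f$ is lower semicontinuous at a limit point $\bar p$ of $\{p_k^F\}$. Then $\lim_kf(p_k^F)$ exists, is finite and is at least $f(\bar p)$, with equality if $f$ is continuous at $\bar p$.

(b) Let $y_k\in\mathcal N(p_k)$ converge to $\hat y$ along $K$. Suppose that $p_k$ and $y_k$ are both feasible for infinitely many $k\in K$. If $f$ is lower semicontinuous at $\hat p$ and upper semicontinuous at $\hat y$, then $f(\hat p)\le f(\hat y)$.

*Proof.* The values $f(p_k^F)$ are finite and nonincreasing, and $f(\bar p)>-\infty$. Argue as in Proposition 3.6, using Lemma 3.4(b). $\square$

**Theorem 3.9.**

(a) If $f$ is Lipschitz near $\hat v$, then $f^\circ(\hat v;d)\ge0$ for every feasible limit direction $d$.

(b) If $f$ is strictly differentiable with respect to $X$ at $\hat v$, then $-\nabla f(\hat v)$ lies in the polar of the cone generated by the feasible limit directions.

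(c) In the setting of (b), suppose also that A2 holds, that $C(\hat v)<0$, and that $C$ is upper semicontinuous at $\hat v$. Then $\nabla f(\hat v)^Tw\ge0$ for all $w\in T(\hat v)$.

*Proof.* For a feasible limit direction $d$, Lemma 3.4(b) gives $f(v_k+\Delta_kd)\ge f(v_k)$ for infinitely many $k$. Dividing the difference by $\Delta_k$ and passing to the limit proves (a). By the second consequence of (3.1), it also proves (b). In (c), all points of $X$ near $\hat v$ are feasible, so every limit direction is a feasible limit direction. Apply (b) and Lemma 3.5. $\square$

Feasibility enters these proofs only through $f(p_k)\le f(y_k)$ and $f(v_k)\le f(v_k+\Delta_kd)$. They therefore also cover the variants in [2, Section 5.5], where these inequalities are assumed.

### 3.6 Why the Added Hypotheses Are Needed

The examples below are not used in the proofs. All have $n=1$ and satisfy A1 and A2.

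In the first two, $X_i=\mathbb R$, $\mathcal N(x)=\{x\}$, the only initial point is $0$, $\Delta_0=1$, and

$$C(x)=1+x^2,\qquad f=-C,\qquad h_{\max}=10$$

in every category. A point with $h<10$ is then unfiltered unless a stored point has the same absolute value. Polling is skipped after a successful SEARCH. Each example violates one half of A3 and contradicts [2, Theorem 5.3] as printed.

**Example 3.10 (two lattices).** Take $D^1=\{\pm1\}$ and $D^2=\{\pm\sqrt2\}$, and never coarsen. The SEARCH proposes $x_k+\sqrt2$ in category 2 if $x_k<0$, and $x_k-1$ in category 1 otherwise. All these points lie in $[-1,\sqrt2)$, where $h<9$. We have $x_k=a\sqrt2-b$ with nonnegative integers $a+b=k$, so the numbers $|x_k|$ are distinct. Every iteration succeeds, and $\Delta_k=1$ for all $k$.

**Example 3.11 (unbounded steps).** Take one category, $D=\{\pm1\}$ and $\tau=3/2$, with $m_k=1$ after each success. For $m\ge1$, put $a=\lfloor m/2\rfloor$ and choose integers $b_m,c_m$ with $b_m2^{m-a}+c_m3^{m-a}=1$. Then

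$$u_m:=b_m\tau^a+c_m\tau^m=3^a/2^m\in(0,1].$$

The SEARCH evaluates $u_0=1$ at iteration $0$. For each $m\ge1$, it evaluates $b_m\tau^a$ at iteration $a$ and $u_m$ at iteration $m$. This makes at most three points per iteration, and they are mesh points as long as $\Delta_k=\tau^k$.

Iteration $0$ succeeds. For $k\ge1$, all points evaluated before iteration $k$ lie in $2^{1-k}\mathbb Z$, while $\pm u_k$ do not. By induction, every iteration succeeds and $\Delta_k=\tau^k\to\infty$. The iterates are bounded because they satisfy $h<10$.

**Example 3.12 (discrete neighbors).** Take $X_1=X_2=\mathbb R$, $D=\{\pm1\}$, $h_{\max}=2$, and

$$f(x,1)=x^2,\quad C(x,1)=-1,\qquad f(x,2)=x^2-1,\quad C(x,2)=1.$$

Let $(x,1)$ and $(x,2)$ be neighbors, and start from $p^F=(0,1)$ and $p^I=(0,2)$. Every point of $X$ is filtered from the outset.

Always polling at $p^I$ gives $h(\hat p)>h(\hat y)$ for $\hat y=p^F$. Always polling at $p^F$ gives $f(\hat p)>f(\hat y)$ for $\hat y=p^I$. Alternating between them makes $h(p_k)$ diverge. These runs contradict Theorem 5.9, Theorem 5.15 and Proposition 5.8 of [2], respectively.

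**Example 3.13 (infeasible poll points).** Take $X=[-1,1]$, $f(x)=x$, $C(x)=-x(1+x)$, $D=\{\pm1\}$, $\mathcal N(x)=\{x\}$, $h_{\max}=1$ and $\Delta_0=1/4$. Start at $0$ and center every poll at this best feasible point. Retain the mesh after a success and halve it otherwise.

At even iterations, the SEARCH evaluates the mesh point $-1+\Delta_k$. It is the least infeasible point so far, so the iteration succeeds. At odd iterations there is no SEARCH. The poll point $\Delta_k$ is filtered by rule 3. The poll point $-\Delta_k$ is filtered by $-1+\Delta_k$, which has the same violation and a smaller objective value.

Thus $-1$ is a limit direction at $\hat p=0$, but $f^\circ(0;-1)=-1$. This contradicts Theorem 5.16 and Corollary 5.18 of [2] as printed.

### 3.7 Conclusions

The hierarchy summarized in [2, Section 5.6] holds in the following form.

- Under A1 and A3, $\liminf\Delta_k=0$ and a convergent refining subsequence exists.
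- Semicontinuity gives the comparisons with incumbent values and discrete neighbors in Propositions 3.6 and 3.8, under the feasibility restrictions stated there.
- Local Lipschitz continuity gives nonnegative Clarke derivatives of $h$ along all limit directions, and of $f$ along feasible limit directions. This holds at limits of refining subsequences and of their extended poll endpoints.
- At the same points, strict differentiability with respect to $X$ gives the polar cone condition for $f$. Together with A2, it gives first-order stationarity for $h$, and also for $f$ if $C$ is negative and upper semicontinuous at the limit.

The proof of Theorem 3.1 uses the rationality of $\tau$, the single lattice and the bound on steps once each. None can be dropped, by Audet's example [3] and Examples 3.10 and 3.11, respectively.
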